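# THE SIZE OF BRANCH AND BOUND TREES FOR RANDOM 0-1 QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The box, sphere and eigenvalue relaxations of a ±1 quadratic program give one bound $B$ when their parameter is optimized. We determine the exponential cost of branch and bound with this bound on Gaussian instances, that is, on the Sherrington–Kirkpatrick model. Suppose that the variables are fixed in index order and that the parameter is reoptimized at every node. For every level $p\in(1.52,1.53)$, with high probability the number of nodes whose bound is at least $pn$ is $e^{(\theta(p)+o(1))n}$. The exponent is an explicit max-min in two real variables, and $0.22<\theta(p)/\ln2<0.25$. If instead the convex quadratic relaxation that is optimal at the root is kept throughout, then every rule for choosing the branching variable needs at least $2^{0.295n}$ nodes to bring all bounds down to $pn$. The accepted numerical value of the normalized optimum, about 1.526, lies in this interval. Given that value, these are the costs of solving the problem to proven optimality.

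**Key words:** quadratic boolean programming, branch and bound, semidefinite bounds, convex reformulation, trust region subproblems, spin glasses.

## 1 INTRODUCTION

Our subject is the problem
$$(P)\qquad \mu^*:=\max\ x^TQx,\qquad x\in\{-1,1\}^n,$$
where $Q$ is symmetric, with independent entries $Q_{ij}\sim N(0,1/n)$ for $i<j$ and $Q_{ii}\sim N(0,2/n)$. The ratio $\mu^*/n$ converges in probability to a constant $p^*$, given by Parisi's formula [2]. Numerical evaluation gives $p^*\approx1.526$ [7].

Poljak and Wolkowicz [20] proved that three parametric relaxations of (P) have the same optimal bound $B$. It is also the semidefinite bound [19]. They asked which approach is the most efficient, and how the relaxations perform when constraints are added. Here $B=(2+o(1))n$ [14], so a proof of optimality requires branching. Branching adds the constraints $x_i=\pm1$, and the parameter can then be treated in two ways.

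- It can be reoptimized at every node, as in the eigenvalue and semidefinite methods of [18, 10].
- It can be chosen once, after which each node is a convex quadratic program over a face of the box [8, 3].

The use of the optimized box bound in branch and bound goes back to Körner [12].

For $\sigma\in\{-1,1\}^k$, the reoptimized bound at the node $x_1=\sigma_1,\dots,x_k=\sigma_k$ is
$$b(\sigma)=\max\Big\{\sum_{i,j}Q_{ij}s_i^Ts_j:\ |s_i|=1\ (i\le n),\ \ s_i=\sigma_ie_0\ (i\le k)\Big\},\tag{1.1}$$
where the $s_i$ are vectors and $e_0$ is a fixed unit vector. Let $N(p)$ be the number of nodes $\sigma$, of all lengths, with $b(\sigma)\ge pn$. Our main result is that
$$n^{-1}\ln N(p)\to\theta(p)\quad\text{in probability},\qquad 1.52<p<1.53,$$
with $\theta$ given by (2.3) below. The numerical value of $p^*$ is used only to place $p^*$ in this interval. It then follows that (P) is solved, with a proof of optimality, in time $O(2^{n/4})$ with high probability.

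The best earlier guarantee that we know for this task is that of Montanaro [15]. He proved that a tree built with a combinatorial bound has $O(2^{0.451n})$ nodes on 99% of instances. Experiments with that bound suggest about $2^{0.37n}$ nodes [15, 9], and experiments with commercial solvers appear in [5]. We know of no earlier exact exponent for branch and bound with a semidefinite relaxation.

In Section 2 we define $\theta$ and study its saddle point. Sections 3 and 4 prove the upper and lower bounds on $N(p)$. In Section 5 we show that keeping the root parameter is exponentially worse, however the branching variables are chosen.

### 1.1 Preliminaries

The vector of ones is $e$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\succeq$ for the Loewner order. The letter $z$ denotes a standard Gaussian variable or vector. "W.h.p." means with probability tending to 1. We use Slepian's inequality, Gaussian concentration, and the limits $\|Q\|\to2$ and $\lambda_{\max}(Q)\to2$.

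For $|x|\le1$, the entropy of a sign with mean $x$ is
$$H(x)=\ln2-\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
With $u=\sqrt{1-x^2}$,
$$u^2\ln2\ \le\ H(x)\ \le\ \frac{2u+\ell u^2}{2+\ell}\,\ln2\qquad(0\le\ell\le1/2).\tag{1.2}$$
The first inequality follows from the series. For the second it suffices to take $\ell=1/2$. The difference of the two sides is then a power series in $x^2$ that vanishes at $x=1$, and its coefficients change sign once, from positive to negative.

## 2 THE EXPONENT - A Scalar Max-Min Problem

For $0\le w\le1$ put $q=1-w$ and $a=\sqrt w$. Define
$$F(t,w,L)=\ln\mathbb E\exp\max_{|x|\le1}\{2t\sqrt q\,zx+2tau+Lu^2\},\qquad Z(t,w)=\ln2+2t^2q.$$
These will be the contributions of one free variable and one fixed variable. The function $F$ is convex and nondecreasing in $L$. It tends to $\infty$ as $L\to\infty$, and to a limit below $Z$ as $L\to-\infty$. So there is a unique $L(t,w)$ with
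$$F(t,w,L(t,w))=Z(t,w).\tag{2.1}$$
Put
$$G(t,w)=\ln2+t^2(1-w^2)-wL(t,w)-tp,\tag{2.2}$$
$$T(w)=\{t\in[0,1/\sqrt3]:\ L(t,w)\ge t^2q\},$$
$$g(w)=\min_{t\in T(w)}G(t,w),\qquad \theta(p)=\sup_{0\le w\le1}g(w).\tag{2.3}$$
Note that $L(0,w)=\ln2$, so $0\in T(w)$ and $g(w)\le q\ln2$. Also, $\theta$ is 1-Lipschitz in $p$. Quadrature suggests $\theta(1.526)/\ln2\approx0.23$, but we use only the bounds of Lemma 2.1.

For $t>0$, $0<w<1$ and $L\ge0$, set
$$\lambda=L/t,\qquad \ell=\min(\lambda/a,\,1/2),\qquad h=\frac1{a(1+\ell)},$$
$$M(y)=\max_{|x|\le1}\{2yx+2au+\lambda u^2\}.$$
The maximizer $x=x(y)$ solves $y=\lambda x+ax/u$. Hence $M'=2x$ and
$$x'=\frac{u^3}{a+\lambda u^3},\qquad x'\le u/a,\qquad x'\le hu^2.\tag{2.4}$$
Let $\langle\cdot\rangle$ denote the average over $y$ with density proportional to $e^{tM(y)-y^2/2q}$. Integration by parts gives
$$F_L=\langle u^2\rangle,\qquad F_t=\langle2qx'+4tqx^2+2au\rangle,\qquad F_w=t\langle u/a-x'-2tx^2\rangle.\tag{2.5}$$
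At $L=L(t,w)$, put $\nu=w/\langle u^2\rangle$ and $\alpha=1-\nu$. Implicit differentiation of (2.1) yields
$$G_t=\alpha Z_t+\nu F_t-2tq^2-p,\qquad G_w=t\nu\langle u/a-x'\rangle-L.\tag{2.6}$$

In the rest of this section $1.52\le p\le1.53$.

**Lemma 2.1**

1. $\theta(p)\ge0.1663-(p-1.463)^2/0.391$.
2. *For* $w\le0.36$, *we have* $g(w)\le0.151+0.58(1.53-p)<\theta(p)$.
3. $0.22<\theta(p)/\ln2<0.25$.

**Proof:** 1. Take $\alpha_0=0.24$, $\nu_0=0.76$, $c=0.55$ and $w=\nu_0\mathbb E\cos^2(cz)=0.5875\ldots$. For $s\ge1$, the relative entropy of $N(0,s^2)$ with respect to $N(0,1)$ is at most $(s-1)^2$. Change to this law, try $x=\sin(cz)$, and apply Jensen's inequality:
$$F\ge2te^{-c^2/2}(sc\sqrt q+a)+Lw/\nu_0-(s-1)^2.$$
Choose $s=1+tc\sqrt q\,e^{-c^2/2}$. Since $G=\alpha_0Z+\nu_0F-wL-t^2q^2-tp$, for all $t\ge0$ we get
$$\begin{aligned}G&\ge\alpha_0\ln2+t^2q(2\alpha_0-q+\nu_0c^2e^{-c^2})+t\big(2\nu_0e^{-c^2/2}(c\sqrt q+a)-p\big)\\&\ge0.1663+0.0979\,t^2-(p-1.463)t.\end{aligned}$$
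Now minimize over $t$.

2\. Use the coordinates $A=t\sqrt q$ and $C=t\sqrt w$. Then $L(t,w)\ge t^2q$ if and only if
$$\Delta(A,C):=\ln\mathbb E\exp\max_x\{2Azx+2Cu+A^2u^2\}-\ln2-2A^2\le0.$$
We need three values of this one-dimensional integral, obtained by quadrature.

| $(A,C)$ | expectation | $2e^{2A^2}$ | $\Delta$ |
|---|---|---|---|
| $(0.346,\,0.26)$ | 2.529 | 2.541 | $<-0.004$ |
| $(0.43,\,0.22)$ | 2.862 | 2.895 | $<-0.010$ |
| $(0.56,\,0.13)$ | 3.60 | 3.745 | $<-0.030$ |

The function $\Delta+2A^2$ is convex. So on a segment, $\Delta$ exceeds its larger endpoint value by at most half the square of the change in $A$. Also, $\Delta$ increases with $C$. Thus $\Delta\le0$ on the polygonal path through the three points and on to $(0.56,0)$.

Along this path $w$ takes every value in $[0,0.36]$, and $t^2=A^2+C^2<1/3$. Moreover $G\le\ln2+A^2-pt$, and $\ln2+A^2-1.53\sqrt{A^2+C^2}\le0.151$ on each segment. This proves the first inequality. The bound in part 1 is concave in $p$, so the second inequality follows by checking $p=1.52$ and $p=1.53$.

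3\. By parts 1 and 2, it remains to bound $g(w)$ for $0.6\le a\le1$. Take $t=0.638-0.38a$ and $\lambda=a/2$. Then $\lambda\ge tq$ and $2t\le h=2/(3a)$. By (2.4), $|x(y)|\le\tanh(h|y|)$, so $M(y)\le5a/2+(2/h)\ln\cosh(hy)$. Jensen's inequality gives $F(t,w,ta/2)\le t(5a/2+hq)$. On $[0.6,1]$ we have the elementary inequalities in $a$
$$t\Big(\frac{5a}2+\frac{2q}{3a}\Big)\le\ln2+2t^2q,\qquad \ln2+t^2(1-a^4)-t\Big(\frac{a^3}2+1.52\Big)\le0.173.$$
The first shows that $L(t,w)\ge ta/2\ge t^2q$. The second then gives $g(w)\le0.173<(\ln2)/4$. □

The next lemma is what makes the first moment bound of Section 3 exact.

**Lemma 2.2** *There are $t>0$ and $w\in(0.36,1)$ such that $L(t,w)>0$ and*
$$G(t,w)=\theta(p),\qquad G_t(t,w)=0,\qquad wh^2+4t^2q<1.\tag{2.7}$$

**Proof:** Let $D(t,w)=F(t,w,t^2q)-Z(t,w)$, for $0<t,w<1$. By (2.5), $D_w>0$ and $D_t=2\langle qx'+au-tqu^2\rangle$. Here $\lambda=tq$, so $au=u^4/x'-tqu^4$. The integrand is therefore at least $2(\sqrt q-tq)u^2>0$. It follows that $T(w)$ is an interval whose right endpoint is continuous and nonincreasing in $w$.

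So $g$ is continuous on $(0,1)$. By Lemma 2.1 and $g(w)\le q\ln2$, it attains its supremum at some $w\in(0.36,0.78)$. Let $w_j\downarrow w$ and let $t_j$ minimize $G(\cdot,w_j)$. Along a subsequence, $t_j$ tends to a minimizer $t$ for $w$. We have $t>0$, because $G_t(0,w)=2w^{3/2}-p<0$. Since $t_j\in T(w)$, we have $G(t_j,w_j)\le\theta\le G(t_j,w)$. Hence $G_w(t,w)\le0$. By (2.4) and (2.6), this implies
$$\frac{\langle u\rangle}{\langle u^2\rangle}\le\frac\lambda a+\frac1{1+\ell}.\tag{2.8}$$
We also have
$$ta(2+\ell)\le\ln2.\tag{2.9}$$
Indeed, otherwise (1.2) gives $tM(y)>\max_x\{2tyx+H(x)\}=\ln(2\cosh 2ty)$ for every $y$, which contradicts (2.1).

We claim that $\lambda>tq$. Suppose that $\lambda=tq$. Then (2.9) gives
$$\frac\lambda a(2+\ell)\le\frac qw\ln2\le\frac{16}9\ln2.$$
So $\ell=\lambda/a<0.495$, $q/w\ge\ell(2+\ell)/\ln2$, and $t<h$.

The left side of (2.8) is the mean of $1/u$ under the density proportional to $u^2e^{tM-y^2/2q}$. By (2.4), for $y>0$ the logarithmic derivative of this density is at least $-(2h(h-t)+1/q)y$. So $|y|$ stochastically dominates the modulus of a centered Gaussian with this inverse variance. Also $|y|\le|x|/(hu)$, which gives $1/u\ge\sqrt{1+h^2y^2}$. Hence
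$$\frac{\langle u\rangle}{\langle u^2\rangle}\ge\mathbb E\sqrt{1+sz^2},\qquad s=\frac{q/w}{1-\ell^2+2q/w}.$$
Jensen's inequality for the $z^2$-biased law gives
$$\mathbb E\sqrt{1+sz^2}-1=\mathbb E\frac{sz^2}{1+\sqrt{1+sz^2}}\ge\frac s{1+\sqrt{1+3s}}=\frac{\sqrt{1+3s}-1}3.$$
Thus (2.8) forces $s\le2\delta+3\delta^2$, where $\delta=\ell^2/(1+\ell)$. But
$$\frac s\ell\ge\Big(\frac{(1-\ell^2)\ln2}{2+\ell}+2\ell\Big)^{-1}>0.83>\frac{2\delta+3\delta^2}\ell.$$
Both expressions in $\ell$ are monotone, so it suffices to check the strict inequalities at $\ell=0.495$. This proves the claim.

If $\ell=1/2$, then (2.9) gives $t<0.47$ and
$$wh^2+4t^2q\le\frac49+4\Big(\frac{\ln2}{2.5}\Big)^2\frac{16}9<1.$$
If $\ell<1/2$, then $t^2q<t\lambda\le\ell\ln2/(2+\ell)$, so $t^2=t^2q+t^2a^2<1/3$. Since $4\ln2<25/9$, we also get
$$4t^2q<\frac{\ell(2+\ell)}{(1+\ell)^2}=1-wh^2.$$
In both cases $t$ is interior to $T(w)$, so $G_t=0$. □

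## 3 UPPER BOUND - Random Trust Region Subproblems

We first decouple the vectors in (1.1). This is a standard use of Slepian's inequality.

**Lemma 3.1** *Fix $m$, and let $R\succeq0$ be $m\times m$ with $\operatorname{tr}R\le1$. Let $Y$ range over a compact set of $n\times m$ matrices with rows $|s_i|\le1$ and $|Y^TY/n-R|\le\varepsilon$. Let $\psi$ be continuous, and let $\xi_i=R^{1/2}z_i$ with the $z_i$ independent. For $0\le t\le1$,*
$$\mathbb E\,e^{t\max\{\operatorname{tr}Y^TQY+\psi(Y)\}}\le e^{-nt^2|R|^2+O(\varepsilon n+\sqrt n)}\ \mathbb E\,e^{t\max\{\sum_i(2\xi_i^Ts_i+2\sqrt\varepsilon|z_i|)+\psi(Y)\}}.$$

**Proof:** Put $R_Y=Y^TY/n$, and let $\Xi$ be an independent $m\times m$ matrix of standard Gaussians. Compare the processes
$$\operatorname{tr}Y^TQY+\sqrt{2n}\operatorname{tr}\Xi R_Y\qquad\text{and}\qquad2\sum_iz_i^TR_Y^{1/2}s_i.$$
The covariance of the first at $(Y,Y')$ exceeds that of the second by $2n|Y^TY'/n-R_Y^{1/2}R_{Y'}^{1/2}|^2$, which vanishes when $Y=Y'$. So Slepian's inequality applies. Finally use $\operatorname{tr}\Xi R_Y\ge\operatorname{tr}\Xi R-\varepsilon|\Xi|$ and $\|R_Y^{1/2}-R^{1/2}\|\le\sqrt\varepsilon$. □

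At an exceptional node, the optimal vectors might concentrate along several directions other than $e_0$. The next lemma shows that this cannot increase the exponent.

**Lemma 3.2** *Let $R\succeq0$, $\operatorname{tr}R=1$, $q=e_0^TRe_0$, $w=1-q$ and $\xi\sim N(0,R)$. Let $0<t\le1/\sqrt3$, $\lambda\ge tq$ and $\Gamma=tR+(\lambda-tq)e_0e_0^T$. Then*
$$\ln\mathbb E\exp\Big(t\max_{|s|=1}\{2\xi^Ts-s^T\Gamma s\}\Big)\le F(t,w,t\lambda)-t\lambda.$$

**Proof:** Keep $q$ fixed, but allow $\operatorname{tr}R\le1$. Put $\omega=1-\operatorname{tr}R$ and
$$V(\xi)=\max_{|s|^2+s_\infty^2=1}\{2\xi^Ts+2\sqrt\omega\,s_\infty-s^T\Gamma s\},\qquad\Psi(R)=\ln\mathbb E\,e^{tV}.$$
The left side of the lemma is at most $\Psi(R)$, and the right side equals $\Psi(qe_0e_0^T)$. Write $R=qff^T+R'$, where $f=e_0+d$, $d\perp e_0$, $R'\succeq0$ and $R'e_0=0$. We shrink first $R'$ and then $d$ to zero, and show that $\Psi$ does not decrease. By continuity we may assume $\omega>0$.

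The trust region optimality conditions [16] give a unique multiplier $\kappa$ with
$$s=(\kappa I+\Gamma)^{-1}\xi,\qquad s_\infty=\sqrt\omega/\kappa,\qquad\sqrt\omega\le\kappa\le\rho:=\sqrt{|\xi|^2+\omega}.$$
Moreover $\nabla V=2s$ and $\partial_\omega V=1/\kappa$. Let $\mathbb E_t$ denote expectation with the normalized weight $e^{tV}$.

*Removing $R'$.* Let $\hat s=(s,s_\infty)$ and $\hat\Gamma=\Gamma\oplus0$. The derivative $K$ of $\hat s$ with respect to $(\xi,\sqrt\omega)$ is the inverse of the compression of $\kappa I+\hat\Gamma$ to $\hat s^\perp$, extended by zero. So $K\hat s=0$ and $K(\kappa I+\hat\Gamma)K=K$. Hence
$$\kappa^{-1}I-K-\kappa^{-1}\hat s\hat s^T-K\hat\Gamma K=\kappa^{-1}(I-\hat s\hat s^T-\kappa K)^2\succeq0.$$
Let $c\perp e_0$ and $\phi=c^Ts$. Since $\Gamma\succeq tR$, the derivative of $\Psi$ in the direction $cc^T$ is
$$t\,\mathbb E_t\big[c^TKc+t\phi^2-|c|^2/\kappa\big]\le t^2\,\mathbb E_t\Big[\Big(1-\frac1{t\rho}\Big)\phi^2-\nabla\phi^TR\nabla\phi\Big].\tag{3.1}$$
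Let $\mathcal L=\operatorname{tr}(R\nabla^2)-(\xi-2tRs)^T\nabla$ and $\psi=1+\rho^2$. Completing a square and integrating by parts,
$$\mathbb E_t\nabla\phi^TR\nabla\phi\ \ge\ \mathbb E_t\nabla(\phi^2/\psi)^TR\nabla\psi=\mathbb E_t\big[\phi^2(-\mathcal L\psi)/\psi\big].$$
Since $\|R\|\le1$,
$$\frac{-\mathcal L\psi}{2\psi}\ge\frac{\rho^2-1-2t\rho}{1+\rho^2}\ge1-\frac1{t\rho}.$$
The last inequality is equivalent to $(1-t\rho)^2+(1-3t^2)\rho^2\ge0$. So half of the gradient term already makes (3.1) nonpositive.

*Removing $d$.* Now let $R=qff^T$ with $f=e_0+\tau d$ and $0\le\tau\le1$. Write $\xi=yf$, where $y\sim N(0,q)$, and put $\zeta=f^Ts$. Stationarity gives $d^Ts=\tau|d|^2(y-tq\zeta)/\kappa$. At fixed $y$, therefore,
$$\partial_\tau V=2\tau|d|^2\big((y-tq\zeta)^2-q\big)/\kappa.$$
Apply the identity $\mathbb E_t[(y-2tq\zeta)\phi]=q\,\mathbb E_t\phi'$ with $\phi=y/\kappa$. This gives
$$\mathbb E_t\frac{(y-tq\zeta)^2-q}\kappa=q\,\mathbb E_t\Big[\frac{t^2q\zeta^2}\kappa-\frac{y\kappa'}{\kappa^2}\Big].$$
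Differentiating $|\hat s|^2=1$ shows that $y\kappa'=|s|^2/\hat s^T(\kappa I+\hat\Gamma)^{-1}\hat s\ge\kappa|s|^2$. Also $q\zeta^2\le|s|^2$. Hence $\partial_\tau\Psi\le0$. □

**Theorem 3.1** *For every $p$ and every $\delta>0$, w.h.p. $N(p)\le e^{(\theta(p)+\delta)n}$.*

**Proof:** Apply to optimal vectors in (1.1) a matrix with $m$ rows and independent $N(0,1/m)$ entries. This preserves the expected objective. Normalizing the images moves each of them by at most $2/m$ in mean square. So restricting (1.1) to $\mathbb R^m$ loses at most $2\|Q\|n\sqrt{2/m}$. Since $\theta$ is Lipschitz, we may take $m$ to be a large constant.

Cover the positive semidefinite matrices of trace 1 by finitely many balls of radius $\varepsilon$. Fix a center $R$ and a depth $k$. Put $w=1-e_0^TRe_0$, and choose $t>0$ in $T(w)$ with $G(t,w)\le\theta+\varepsilon$. Let $L=t\lambda=L(t,w)$, and let $\Gamma$ be as in Lemma 3.2. The matrix $t\Gamma$ is uniformly bounded. On this ball,
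$$t\sum_is_i^T\Gamma s_i=n\big(t^2|R|^2+Lq-t^2q^2+O(\varepsilon)\big).$$
Insert this relation on the right of Lemma 3.1, and maximize over each row separately. Up to errors that vanish with $\varepsilon$, a fixed row contributes $2t^2q-L$ to the logarithm. Summing over its sign makes this $Z-L$. By Lemma 3.2, a free row contributes at most $F-L=Z-L$.

By Markov's inequality, the expected number of nodes of depth $k$ that reach the value $pn$ in this ball is at most
$$\exp n\big(Z-wL-t^2q^2-tp+o_\varepsilon(1)+o(1)\big)=\exp n\big(G(t,w)+o_\varepsilon(1)+o(1)\big).$$
Sum over the balls and the depths. □

## 4 LOWER BOUND - Counting the Surviving Nodes

We begin by completing points of the box to feasible solutions of (1.1).

Let $\mathcal D$ be the space of diagonal matrices, with the inner product given by $\overline{\operatorname{tr}}=n^{-1}\operatorname{tr}$. On $\bigoplus_{l\ge0}\mathcal D^{\otimes(l+1)}$, let diagonal matrices multiply the first factor, and let
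$$\mathcal Q(D_0\otimes\cdots\otimes D_l)=I\otimes D_0\otimes\cdots\otimes D_l+\overline{\operatorname{tr}}(D_0)\,D_1\otimes\cdots\otimes D_l.$$
The last term is omitted when $l=0$. This is Voiculescu's model of a semicircular element free from $\mathcal D$; see [13].

**Lemma 4.1** *Fix $\varepsilon>0$. The following hold w.h.p.*

1. *For a fixed noncommutative polynomial $P$ and a fixed $C$, and for all diagonal $D_1,\dots,D_j$ of norm at most $C$, the number $\overline{\operatorname{tr}}P(Q,D_1,\dots,D_j)$ is within $\varepsilon$ of $\big(I,\,P(\mathcal Q,D_1,\dots,D_j)I\big)$.*
2. *For every $u\in[0,1]^n$ with $|u|^2\ge\varepsilon n$, there are unit vectors $r_i$ with*
$$\sum_{i,j}Q_{ij}u_iu_j\,r_i^Tr_j\ge\frac{2|u|}{\sqrt n}\sum_iu_i-\varepsilon n.$$

**Proof:** 1. By Wick's formula, the statement holds for expectations with a uniform error $O(1/n)$. On $\|Q\|\le3$, the normalized trace is $O(1/n)$-Lipschitz in the underlying standard Gaussians. So on this event a fixed deviation has probability $e^{-\Omega(n^2)}$. Take a union bound over a net of $e^{O(n)}$ tuples of diagonal matrices.

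2\. Put $D=\sqrt n\operatorname{diag}(u)/|u|$, $Y_0=I$, $Y_1=QD$, and
$$Y_{l+1}=QDY_l-\overline{\operatorname{tr}}(D)\,DY_{l-1}.$$
In the model, $Y_l$ maps $I$ to the unit vector $I\otimes D^{\otimes l}$. Let $Y=m^{-1/2}\sum_{l<m}Y_l$, with $m$ large. By part 1, uniformly in $u$ and in diagonal sign matrices $E$,
$$\overline{\operatorname{tr}}\,Y^TDQDY=2(1-1/m)\,\overline{\operatorname{tr}}D+o(1),\qquad\overline{\operatorname{tr}}\,Y^TEY=\overline{\operatorname{tr}}E+o(1).$$
By the second relation, normalizing the rows changes $Y$ by $o(\sqrt n)$ in Frobenius norm. Let the $r_i$ be the normalized rows. □

Fix $p\in[1.52,1.53]$ and the point $(t,w)$ of Lemma 2.2, with the associated $\lambda,h,\alpha,\nu$ and $M$. For large $\beta$, define
$$b_\beta(\sigma)=\max\Big\{x^TQx+2a\sum_i\sqrt{1-x_i^2}-\beta n\Big(\frac{|x|^2}n-q\Big)^2\Big\},$$
where $x\in[-1,1]^n$ and $x_i=\sigma_i$ for $i\le k$. We write $o_\beta(1)$ for terms that vanish as $\beta\to\infty$.

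If $b_\beta(\sigma)\ge0$, its maximizer has $|x|^2/n=q+o_\beta(1)$. Use the vectors $s_i=(x_i,\sqrt{1-x_i^2}\,r_i)$ in (1.1). By Lemma 4.1, w.h.p. all such $\sigma$ satisfy
$$b(\sigma)\ge b_\beta(\sigma)-o_\beta(1)n.\tag{4.1}$$

We next construct two martingales. Let $W$ be a Brownian motion, and let $\phi$ be a smooth, even, convex function with $|\phi'|\le2$. For a horizon $r_1$, put
$$\phi(r,y)=t^{-1}\ln\mathbb E\,e^{t\phi(y+\sqrt{r_1-r}\,z)},\qquad dy_r=t\phi_y(r,y_r)\,dr+dW_r,\quad y_0=0.$$
By Itô's formula, $X_r=\phi_y(r,y_r)/2$ is a martingale with $X_0=0$ and $dX_r=\frac12\phi_{yy}\,dW_r$. The law of $y_{r_1}$ is $N(0,r_1)$ weighted by $e^{t\phi}$. If $\phi(y)=\max_x\{2yx+\psi(x)\}$, then
$$\phi(0,0)=\mathbb E[2X_{r_1}W_{r_1}+\psi(X_{r_1})]+2t\int_0^{r_1}\mathbb EX_r^2\,dr.\tag{4.2}$$
From now on, $X$ is this martingale for $\phi=M$ and $r_1=q$. We write $S$ for the one with $\phi=t^{-1}\ln(2\cosh2ty)$, which does not depend on the horizon.

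**Lemma 4.2** *We have $0<\alpha<1$. For $0\le r\le q$,*
$$\alpha\,\mathbb ES_r^2+\nu\,\mathbb EX_r^2\ \le\ r\ \le\ \alpha+\nu\,\mathbb EX_r^2.$$

**Proof:** For $\phi=M$, the quantity $\phi_{yy}/2$ is the conditional mean of $x'$ plus $2t$ times the conditional variance of $x$. By (2.4), it lies between 0 and the conditional mean of $hu^2+2tx^2$. Since $u^2+x^2=1$, Jensen's inequality gives
$$\frac d{dr}\mathbb EX_r^2\le h^2\langle u^2\rangle+4t^2\langle x^2\rangle.$$
Integrating over $[0,q]$ and using (2.7), we get $w\langle x^2\rangle<q\langle u^2\rangle$. This says that $\nu<1$.

Now $\nu\langle u^2\rangle=w$, $\alpha+\nu\langle x^2\rangle=q$, and $\frac d{dr}\mathbb ES_r^2\le4t^2$. So both outer expressions in the lemma have derivative at most $wh^2+4t^2q<1$. The left one vanishes at $r=0$, and the right one equals $q$ at $r=q$. □

We use one result from spin glass theory. It is the Parisi formula for convex models with self-overlap correction and a hierarchical external field, due to Chen and Mourrat [6, Theorem 1.1 and Section 8]. We state the case that we need.

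Let $\beta>t$ and $\eta\ge0$. Let $P_1$ and $P_2$ be finite nonzero measures on $\{-1,1\}$ and $[-1,1]$ respectively. Put
$$\mathcal Z(z)=\int\exp\beta\Big(x^TQx-\frac{\beta|x|^4}n+\eta\sum_{i\le k}z_ix_i\Big)\,dP_1^{\otimes k}\,dP_2^{\otimes(n-k)}.$$
For a nondecreasing step function $\gamma:[0,1]\to[0,\beta]$, define $\Phi_2(\gamma)$ by a backward recursion. Start at time 1 with
$$\phi(y)=\beta^{-1}\ln\int e^{\beta(2yx-2\beta x^2)}\,dP_2(x).$$
Across a step of length $l$ and height $\gamma$, replace $\phi(y)$ by $\gamma^{-1}\ln\mathbb E\,e^{\gamma\phi(y+\sqrt l\,z)}$, or by the mean if $\gamma=0$. At time 0, evaluate at $y=0$.

Define $\Phi_1(\gamma)$ in the same way from $P_1$, with $2y+\eta z'$ in place of $2y$. The extra Gaussian $z'$ is removed by the operation $t^{-1}\ln\mathbb E_{z'}e^{t\phi}$, at a time $r_*$ such that $\gamma\le t$ before $r_*$ and $\gamma\ge t$ after it.

**Proposition 4.1** ([6]) *If $n\to\infty$ with $k/n$ equal to a fixed rational $\alpha'$, then*
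$$\frac1{tn}\,\mathbb E\ln\mathbb E_z\,\mathcal Z(z)^{t/\beta}\to\inf_\gamma\Big\{\alpha'\Phi_1(\gamma)+(1-\alpha')\Phi_2(\gamma)+\beta-2\int_0^1r\gamma(r)\,dr\Big\}.$$

To put this in the setting of [6], group the coordinates into identical blocks, each with a fraction $\alpha'$ of sign variables, and regard a block as one vector spin. The covariance is then a multiple of the squared trace of the overlap matrix, which is convex. Its gradient is a multiple of the identity, so the term for one block splits over the coordinates. The external field has a single level, at $t/\beta$. The function $\gamma/\beta$ is the distribution function of the overlap.

**Lemma 4.3** *Let $k/n=\alpha'$ be rational, with $|\alpha'-\alpha|\le\beta^{-2}$. Then w.h.p.*
$$n^{-1}\ln\sum_{\sigma\in\{-1,1\}^k}e^{tb_\beta(\sigma)}\ge\theta(p)+tp-o_\beta(1).$$

**Proof:** By Gaussian concentration, it suffices to bound the expectation. Take $P_1=e^{2\beta^2q}(\delta_1+\delta_{-1})$ and $dP_2=e^{\beta(2au+2\beta qx^2)}dx$. The function $s\mapsto s^{t/\beta}$ is subadditive, so
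$$\mathbb E_z\,\mathcal Z(z)^{t/\beta}\le e^{kt^2\eta^2/2+t\beta nq^2}\,2^{nt/\beta}\sum_\sigma e^{tb_\beta(\sigma)}.\tag{4.3}$$
We bound the expression in Proposition 4.1 from below, uniformly in $\gamma$. Put $U=2\int_q^1(\beta-\gamma)\,dr$. We use the variational formula of [4] on each step. It shows that, for any bounded adapted process $c_r$, the recursion over $[0,r_1]$ started from $\phi$ has value at least
$$\mathbb E\Big[\phi\Big(W_{r_1}+2\int_0^{r_1}\gamma c_r\,dr\Big)-2\int_0^{r_1}\gamma c_r^2\,dr\Big].\tag{4.4}$$

For $\Phi_2$, restrict the integral to an interval of length $\beta^{-3}$ containing a given $x$. This shows that the starting function is at least
$$2yx+2au-2\beta(1-q)x^2-o_\beta(1)(1+|y|/\beta).$$
Take $c_r=X_{\min(r,q)}$ and $x=X_q$ in (4.4), and compare with (4.2). We obtain
$$\Phi_2\ge F/t-\lambda\langle u^2\rangle+2\int_0^q(\gamma-t)\,\mathbb EX_r^2\,dr-U\langle x^2\rangle-o_\beta(1).$$

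For $\Phi_1$, keep only the term $x=\operatorname{sign}z'$. After $z'$ is removed, the function at time $r_*$ is at least
$$t^{-1}\ln(2\cosh2ty)+2\int_{r_*}^1\gamma\,dr-2\beta(1-q)+t\eta^2/2+t^{-1}\ln\mathbb P(z\le t\eta).$$
Take $\eta=\beta$, so that the last term is $o_\beta(1)$. Use $c_r=S_r$ in (4.4), and compare with (4.2). Put $m(r)=\mathbb ES_r^2$ for $r<r_*$, and $m(r)=1$ otherwise. Since $(\gamma-t)m\ge\gamma-t$ on $[q,1]$, we obtain
$$\Phi_1-t\eta^2/2\ge Z/t+2\int_0^q(\gamma-t)\,m\,dr-U-o_\beta(1).$$

Both lower bounds are $O(\beta)$, so replacing $\alpha'$ by $\alpha$ costs $o_\beta(1)$. Use $F=Z$ and $\alpha+\nu\langle x^2\rangle=q$. The expression in Proposition 4.1, less $\alpha't\eta^2/2+\beta q^2$, is then at least
$$\frac Zt-\lambda w-tq^2+2\int_0^q(\gamma-t)\big(\alpha m+\nu\,\mathbb EX_r^2-r\big)dr+2\int_q^1(\beta-\gamma)(r-q)\,dr-o_\beta(1).$$
By Lemma 4.2, the two factors in the first integrand have the same sign. The second integrand is also nonnegative. The first three terms add up to $(\theta+tp)/t$. Now apply (4.3). □

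**Theorem 4.1** *For $1.52<p<1.53$, we have $n^{-1}\ln N(p)\to\theta(p)$ in probability.*

**Proof:** By Theorem 3.1, only the lower bound remains. Keep $a$, $\lambda$ and $M$ fixed, and put
$$\Lambda(t',q')=\alpha(\ln2+2t'^2q')+\nu\ln\mathbb E\,e^{t'M(\sqrt{q'}z)}-t'\lambda(1-q')-t'^2q'^2.$$
By (2.6) and (2.7), $\Lambda(t,q)=\theta+tp$ and $\partial_{t'}\Lambda(t,q)=p$.

Apply Lemma 3.1 with $m=1$ to the sets on which $|x|^2/n$ is close to $q'$, adding and subtracting $\lambda\sum_i(1-x_i^2)$. As in Theorem 3.1, for each $t'$ near $t$ we get w.h.p.
$$n^{-1}\ln\sum_\sigma e^{t'b_\beta(\sigma)}\le\max_{0\le q'\le1}\{\Lambda(t',q')-t'\beta(q'-q)^2\}+o_\beta(1)=\Lambda(t',q)+o_\beta(1).$$
Fix $\varepsilon>0$ and use this at $t'=t\pm\delta$. The nodes with $|b_\beta(\sigma)-pn|>\varepsilon n$ contribute at most
$$2\exp n\big(\theta+tp-\delta\varepsilon+O(\delta^2)+o_\beta(1)\big)$$
to $\sum_\sigma e^{tb_\beta(\sigma)}$. Choose $\delta$ small and then $\beta$ large. By Lemma 4.3, this contribution is negligible. So at least $e^{(\theta-\varepsilon)n}$ nodes have $|b_\beta(\sigma)-pn|\le\varepsilon n$. By (4.1),
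$$N(p-2\varepsilon)\ge e^{(\theta(p)-\varepsilon)n}.$$

We have assumed that $\alpha'n$ is an integer. For other $n$, delete boundedly many variables and rescale $Q$. This changes each bound by $O(\sqrt n)$. Finally, replace $p$ by $p+3\varepsilon$ and use the continuity of $\theta$. □

**Corollary 4.1** *Assume $1.52<p^*<1.53$, as the numerical evaluation in [7] indicates. Then w.h.p. best-bound search, with variables fixed in index order and the bound reoptimized at every node, solves (P) with $e^{(\theta(p^*)+o(1))n}$ nodes, and in time $O(2^{n/4})$. No other order of processing the nodes lowers the exponent, even if $\mu^*$ is known in advance.*

**Proof:** The bound is nonincreasing along branches. So every search must branch at all nodes with $b>\mu^*$, and best-bound search branches only at nodes with $b\ge\mu^*$. The tree therefore has between $N(p^*+\varepsilon)$ and $2N(p^*-\varepsilon)+1$ nodes. This remains true if upper estimates with error at most 1 are used at interior nodes, and these take polynomial time. Apply Theorem 4.1 and Lemma 2.1. □

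The scalar problem $M$ appears, without the weight $e^{tM}$, in the nonrigorous cavity analysis of Javanmard, Montanari and Ricci-Tersenghi [11]. Stochastic control for Parisi functionals is developed in [1], and the use of martingales as lower bound certificates follows [17].

## 5 FIXED PARAMETER - Convex Quadratic Programming

Let $\operatorname{diag}(v)\succeq Q$. The box relaxation bounds a node by the maximum of the concave function
$$x^TQx+\sum_iv_i(1-x_i^2)\tag{5.1}$$
over the corresponding face of $[-1,1]^n$. At the root this maximum is $e^Tv$, whose least value is $B$ [20].

A *$p$-tree for $v$* is a tree formed by branching on single variables, in which every leaf has bound at most $pn$. The variable chosen at a node may depend in any way on $Q$ and on the node.

**Theorem 5.1** *Let $p<2$, and let $\tau(p)$ be the positive root of*
$$\tfrac32\tau+\tfrac5{16}\tau^2=2-p.$$
*Let $\tau<\tau(p)$ and $\varepsilon_n\to0$. Then w.h.p., for every $v$ with $\operatorname{diag}(v)\succeq Q$ and $e^Tv\le B+\varepsilon_nn$, every $p$-tree for $v$ has at least $2^{(\tau-o(1))n}$ leaves. For $p\le1.53$ we have $\tau(p)>0.295$.*

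**Proof:** We first show that $v$ is close to $2e$. Lemma 4.1 with $u=e$ gives a matrix $Y$ with unit rows and $\operatorname{tr}Y^TQY=2n-o(n)$. Also $B\le n\lambda_{\max}(Q)$. Let $C$ be either $\operatorname{diag}(v)-Q$ or $\lambda_{\max}(Q)I-Q$. Then $C\succeq0$ and $\operatorname{tr}Y^TCY=o(n)$.

For every diagonal sign matrix $E$ we have $\operatorname{tr}Y^TECEY=O(n)$. So $\operatorname{tr}Y^TECY=o(n)$, by the Cauchy–Schwarz inequality. Subtracting the two cases gives $\sum_i|v_i-2|=o(n)$. Thus, uniformly on the box, (5.1) equals $2n-\mathcal E(x)+o(n)$, where
$$\mathcal E(x)=x^T(2I-Q)x\ge-o(n).$$

Now take a random walk down the tree, carrying a point $x$ of the current face and starting at $x=0$. Fix a small $\eta>0$. When the tree branches on $i$, let $J$ be the set of the other free coordinates with $|x_j|<1-\eta$. Let $P_J$ be the coordinate projection onto $J$. Choose the sign $\sigma_i$ with mean $x_i$, and move
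$$x\leftarrow x+(\sigma_i-x_i)d,\qquad d=e_i+\tfrac12P_JQe_i.$$
The point stays in the box, because $\max|Q_{ij}|=o(1)$. The sets $J$ decrease along the walk.

Put $\delta=1-x_i^2$. The step has conditional mean zero, so it increases $|x|^2$ by $\delta|d|^2$ and $\mathcal E(x)$ by $\delta\mathcal E(d)$ in conditional mean. Here $|d|^2\le5/4+o(1)$ and
$$\mathcal E(d)=2-Q_{ii}-\tfrac12(QP_JQ)_{ii}-\tfrac14(QP_JQP_JQ)_{ii}.$$
We claim that, uniformly over all paths,
$$\sum_{\text{steps}}\Big|\mathcal E(d)-2+\frac{|J|}{2n}\Big|=o(n).\tag{5.2}$$
Divide the path into at most $1+1/\varepsilon$ phases, in each of which $J$ differs from its initial value $J_0$ by at most $\varepsilon n$ elements. W.h.p. $\sum_jQ_{ij}^4\le4/n$ for all $i$, and so $|(P_J-P_{J_0})Qe_i|^2\le2\sqrt\varepsilon$. Replacing $J$ by $J_0$ therefore costs $O(\varepsilon^{1/4})$ per step. For $J_0$, the sum of the errors over all $i$ is $o(n)$, by Lemma 4.1 with a diagonal sign matrix. Since $\varepsilon$ is arbitrary, (5.2) follows.

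Call the running sum of the numbers $\delta$ the clock. Stop the walk at a leaf, or when the clock exceeds $\tau n$. Let $x^{(s)}$ be the point just before the clock passes $s$, or the final point if it never does. Optional stopping gives $\mathbb E|x^{(s)}|^2\le(5/4+o(1))s$. Hence
$$\mathbb E\sum_{\text{steps}}\delta|x|^2\le\int_0^{\tau n+1}\mathbb E|x^{(s)}|^2ds\le\big(\tfrac58\tau^2+o(1)\big)n^2.$$
Since $n-|J|\le1+|x|^2/(1-\eta)^2$, it follows from (5.2) that the final point satisfies
$$\mathbb E\,\mathcal E(x)\le\Big(\frac32\tau+\frac{5\tau^2}{16(1-\eta)^2}+o(1)\Big)n.$$
For small $\eta$ the coefficient is less than $2-p$. But $\mathcal E(x)\ge(2-p)n-o(n)$ at every leaf. So the clock exceeds $\tau n$ with probability bounded away from zero.

The negative logarithm of the probability of the path differs from $\sum H(x_i)$ by a martingale of variance $O(n)$. By (1.2), $H(x_i)\ge\delta\ln2$. Hence a constant part of the probability is carried by stopping nodes that each have probability at most $2^{-\tau n}e^{n^{2/3}}$. These nodes have disjoint subtrees, which proves the theorem. □

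The theorem covers both the optimal root parameter used in [3] and the shift $v=\lambda_{\max}(Q)e$ of [8].

## 6 CONCLUSION

On Gaussian instances, equality of the bounds at the root hides an exponential difference in the tree. At every level in $(1.52,1.53)$, reoptimizing the parameter leaves $e^{(\theta(p)+o(1))n}<2^{n/4}$ nodes, with no effort spent on choosing variables. Keeping the root parameter needs at least $2^{0.295n}$ nodes, with any choice of variables. Solving a semidefinite program at each node costs only a polynomial factor more, so reoptimization is exponentially faster.

Three questions remain open. We do not know how much an adaptive choice of variables can lower $\theta$. We have not treated triangle inequalities, which are used in [10]. We also expect the same exponent for other distributions of the entries, including max-cut on dense random graphs, but our proofs are for the Gaussian case.

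## References

[1] A. AUFFINGER and W.-K. CHEN. The Parisi formula has a unique minimizer. *Comm. Math. Phys.*, 335:1429–1444, 2015.

[2] A. AUFFINGER and W.-K. CHEN. Parisi formula for the ground state energy in the mixed p-spin model. *Ann. Probab.*, 45:4617–4631, 2017.

[3] A. BILLIONNET and S. ELLOUMI. Using a mixed integer quadratic programming solver for the unconstrained quadratic 0-1 problem. *Math. Programming*, 109:55–68, 2007.

[4] M. BOUÉ and P. DUPUIS. A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26:1641–1659, 1998.

[5] S. CHAKRABARTI, P. MINSSEN, R. YALOVETZKY, and M. PISTOIA. Universal quantum speedup for branch-and-bound, branch-and-cut, and tree-search algorithms. arXiv:2210.03210.

[6] H.-B. CHEN and J.-C. MOURRAT. On the free energy of vector spin glasses with nonconvex interactions. *Probab. Math. Phys.*, 6, 2025. arXiv:2311.08980.

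[7] A. CRISANTI and T. RIZZO. Analysis of the ∞-replica symmetry breaking solution of the Sherrington–Kirkpatrick model. *Phys. Rev. E*, 65:046137, 2002.

[8] P.L. HAMMER and A.A. RUBIN. Some remarks on quadratic programming with 0-1 variables. *R.I.R.O.*, 3:67–79, 1970.

[9] T. HÄNER, K.E.C. BOOTH, S.E. BORUJENI, and E.Y. ZHU. Solving QUBOs with a quantum-amenable branch and bound method. arXiv:2407.20185.

[10] C. HELMBERG and F. RENDL. Solving quadratic (0,1)-problems by semidefinite programs and cutting planes. *Math. Programming*, 82:291–315, 1998.

[11] A. JAVANMARD, A. MONTANARI, and F. RICCI-TERSENGHI. Phase transitions in semidefinite relaxations. *Proc. Natl. Acad. Sci. USA*, 113:E2218–E2223, 2016.

[12] F. KÖRNER. A tight bound for the boolean quadratic optimization problem and its use in a branch and bound algorithm. *Optimization*, 19:711–721, 1988.

[13] J.A. MINGO and R. SPEICHER. *Free Probability and Random Matrices.* Springer, 2017.

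[14] A. MONTANARI and S. SEN. Semidefinite programs on sparse random graphs and their application to community detection. In *Proc. 48th ACM STOC*, pages 814–827, 2016.

[15] A. MONTANARO. Quantum speedup of branch-and-bound algorithms. *Phys. Rev. Research*, 2:013056, 2020.

[16] J.J. MORÉ and D.C. SORENSEN. Computing a trust region step. *SIAM J. Sci. Statist. Comput.*, 4:553–572, 1983.

[17] J.-C. MOURRAT. Un-inverting the Parisi formula. arXiv:2308.10715.

[18] S. POLJAK and F. RENDL. Solving the max-cut problem using eigenvalues. *Discrete Appl. Math.*, 62:249–278, 1995.

[19] S. POLJAK, F. RENDL, and H. WOLKOWICZ. A recipe for semidefinite relaxation for (0,1)-quadratic programming. *J. Global Optim.*, 7:51–73, 1995.

[20] S. POLJAK and H. WOLKOWICZ. Convex relaxations of 0-1 quadratic programming. DIMACS Report 93-18, 1993.
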